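# The Price of Staleness: Optimal Client Sampling for Download-Limited Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), a client that has not been sampled for a while must catch up with the model before it can contribute. Experiments suggest that this cancels the benefit of downstream compression, and systems such as GlueFL respond by re-sampling recent clients. Existing theory does not say whether the loss is inherent, or whether re-sampling is the right remedy.

We determine, up to polylogarithmic factors, the minimax number of rounds of high-dimensional non-convex FL when a sampled client may download $b$ bits per parameter. Our lower bounds allow arbitrary encoders, unlimited uploads and unlimited memory. With $N$ arbitrarily heterogeneous clients and exact gradients, the best sampling rule needs $\sqrt N$ times fewer client participations than full participation, and sticky sampling attains this saving. Under uniform sampling the best possible saving is only $2^{(1+o(1))\sqrt{2b\log_2N}}$ whenever $b=o(\log N)$. Uniform sampling becomes optimal at $\frac16\log_2N$ bits per parameter.

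## 1 Introduction

Cross-device FL trains a model on a very large number of devices with slow connections. Two techniques keep its traffic manageable. *Client sampling* involves only $K$ of the $N$ clients in a round (McMahan et al., 2017). *Compression*, for instance by masking, shortens each message (Sattler et al., 2019).

He et al. (2023) showed experimentally that the two techniques interfere. A uniformly sampled client returns after about $N/K$ rounds, and by then most of the model has changed. Their system, GlueFL, counters this with *sticky sampling*, which favors recent participants, and with slowly changing masks. They pose the problem of minimizing downstream traffic subject to convergence.

Their convergence theorem, however, does not involve compression, and its leading term is never better than that of uniform sampling. This leaves two questions. Could a better code or optimizer make small downloads work under uniform sampling? If not, how much can any sampling rule gain?

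We answer both. Suppose that a sampled client receives at most $b$ bits per model parameter, and define

$$\varphi_b(n)=\min_{m\in\{1,2,\dots\}}\;n^{1/m}\,2^{\,b(m-1)/2}.\tag{1}$$

With logarithms in base 2, as throughout the paper,

$$\sqrt{2b\log n}-b/2\;\le\;\log\varphi_b(n)\;\le\;\sqrt{2b\log n}.$$

The first inequality is the AM–GM inequality. The second follows by taking $m=\lceil\sqrt{2\log n/b}\,\rceil$.

Consider exact gradients, arbitrary heterogeneity and cohorts of size $K\le\sqrt N$. Up to polylogarithmic factors, the optimal number of client participations per step of gradient descent is:

| Full participation | Uniform sampling | Best sampling rule |
|---|---|---|
| $\lceil1/b\rceil\,N$ | $\lceil1/b\rceil\max\{N/\varphi_b(N),\sqrt N\}$ | $\lceil1/b\rceil\sqrt N$ |

For every constant $b$, uniform sampling therefore loses a factor $N^{1/2-o(1)}$, and no compression scheme can recover it.

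Our contributions are as follows:

- ⋆ We find the minimax round complexity under uniform sampling, for every download budget, cohort size and level of gradient noise. Staleness adds one term, which is governed by (1).
- ⋆ We find the minimax round complexity over all sampling rules, including adaptive ones, and prove a corresponding lower bound on total downstream volume.
- ⋆ We show that GlueFL's sampler attains the optimum when it replaces a fraction $\tilde\Theta(\min\{b,1\})$ of the cohort per round. If its turnover is larger by a polylogarithmic factor, it is no better than uniform sampling.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $N,\ K,\ d$ | number of clients, cohort size, model dimension |
| $B,\ E$ | downloaded bits and gradient queries per participation |
| $b=B/d,\ \kappa=\lceil1/b\rceil$ | bits per parameter, participations needed to download $d$ bits |
| $T=L\Delta/\varepsilon^2$ | step count of gradient descent, up to a constant |
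| $M=\min\{N,G^2/\varepsilon^2\}$ | clients needed to average out heterogeneity |
| $\nu=1+\sigma^2/(E\varepsilon^2)$ | participations needed to average out noise |
| $\varphi$ | $\varphi_b(\max\{1,N/\nu\})$ |
| $\Lambda=\lceil\log(dNE\nu)\rceil$ | $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\Lambda$ |

## 2 Motivation and Background

We first describe the communication model and the sampling rules. We then state the problem.

### 2.1 FL with a Download Budget

There are $N\ge2$ clients with objectives $F_i:\mathbb R^d\to\mathbb R$, and $F=\frac1N\sum_iF_i$. A round of a *protocol* has three steps:

1. A cohort of $K$ clients is sampled.
2. The server sends each of them its own nonempty string of at most $B$ bits.
3. Each of them makes up to $E\ge2$ adaptive stochastic gradient queries to its own objective, at arbitrary points, and uploads an arbitrary reply.

A *participation* is one appearance of one client in a cohort. Clients outside the cohort receive nothing. All parties know the round number and the problem parameters, share unlimited public randomness, and remember everything. They learn about the objectives only through the queries, and their computation is otherwise unrestricted. The model includes masking, quantization, sketching, error feedback and local training.

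### 2.2 Sampling Rules

Under *uniform sampling*, the cohorts are independent uniform $K$-subsets.

*GlueFL's sampler* maintains a sticky group of $S\ge K$ clients. Each cohort consists of $C$ random members of the group and $K-C$ random outsiders. These outsiders then replace $K-C$ random members that were not sampled. We call $\alpha=1-C/K$ the *turnover*.

### 2.3 Problem Setup

A protocol *succeeds* if, on every admissible instance (§4.1), the server outputs $\hat w$ with $\|\nabla F(\hat w)\|\le\varepsilon$ with probability at least $2/3$. Let $R_{\rm unif}$ be the least number of rounds of a successful protocol under uniform sampling. Let $R_{\rm any}$ be the same quantity when the server may choose the cohorts adaptively. Our goal is to determine both.

## 3 Protocol Design

Our protocols share one optimizer (§3.1). They differ in how they bring the model to the clients, under sticky sampling (§3.2) and under uniform sampling (§3.3).

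### 3.1 Multi-Scale Descent

We use nested variance reduction (Zhou et al., 2018) with reference points quantized at different scales. The large batches then need only a coarse copy of the model.

Let $[w]_r$ be a nearest point to $w$ in the grid $(2r/\sqrt d)\mathbb Z^d$, so that $\|[w]_r-w\|\le r$. Set

$$\rho=\frac{\varepsilon}{100L},\qquad\eta=\frac{\rho}{\Lambda^4},\qquad T_1=\Big\lceil\frac{100\Delta}{\eta\varepsilon}\Big\rceil=\tilde O(T).$$

Fix an *epoch length* $s\le N/\sqrt M$ that is a power of two. For each *scale* $j\in\{1,2,4,\dots,s\}$ define the *anchor* $z_j^t=[w^{j\lfloor t/j\rfloor}]_{j\rho}$. Put

$$Y_s^t=\nabla F(z_s^t),\qquad Y_j^t=\nabla F(z_j^t)-\nabla F(z_{2j}^t)\quad(j<s).$$

These terms sum to $\nabla F(z_1^t)$, and $Y_j^t$ changes only when $j$ divides $t$. *Job* $(j,t)$ is the task of estimating $Y_j^t$ with mean squared error at most $(\varepsilon/(100\Lambda))^2$.

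> **Algorithm 1: Multi-scale descent**
>
> Set $w^0=0$. For $t=0,\dots,T_1-1$:
> 1. Run job $(j,t)$ for every scale $j$ that divides $t$.
> 2. Let $g^t$ be the sum over all scales of the latest estimates.
> 3. Set $w^{t+1}=w^t-\eta g^t/\|g^t\|$, with no move if $g^t=0$.
>
> Output one of $w^0,\dots,w^{T_1-1}$ uniformly at random.

Each coordinate of an anchor is specified by an integer of size $2^{O(\Lambda)}$. A client can therefore download two anchors from scratch in $h=\Theta(\kappa\Lambda)$ participations, one block of coordinates after another. Such a download is a mask that shifts cyclically.

### 3.2 Sessions under Sticky Sampling

In a *session*, a fresh uniformly random set of $\lceil K/2\rceil$ clients stays in the cohort for $2h$ rounds. These clients download the anchors of a job in the first $h$ rounds and query them in the remaining $h$. A job averages the results of enough sessions.

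A server that chooses its cohorts can run sessions directly. Proposition 2 in §A.2 shows that GlueFL's sampler also provides them.

### 3.3 Relays under Uniform Sampling

Under uniform sampling, the server has to rely on clients that happen to be sampled several times in quick succession. It synchronizes all clients at the start of each epoch. The question is how many steps $s$ it can then take while a typical client is sampled about once.

One message shrinks a client's error by a factor $2^b$. Hence the last message to a client must be at most one step old, the previous one at most $2^b$ steps old, the one before that at most $2^{2b}$ steps old, and so on. A client meets $m$ such deadlines with probability about $\prod_{l<m}2^{lb}/s$. Requiring that one of the $N$ clients meets them gives (1).

These lucky clients also need to be an unbiased sample, although the model depends on the clients that were lucky earlier. We ensure this with single-use *tokens*. For each epoch and each scale $j<s$, the server creates $N$ tokens and gives each an independent uniformly random *host* client. Messages for a token go to its host.

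Split the epoch into $u=s/j$ *periods* of $j$ steps, and let $x^r$ be the iterate at the start of period $r$. Put $a=\lfloor8/b\rfloor$. Let $\lambda_l=1$ for $0\le l\le a$ and $\lambda_l=2^{\lfloor(l-a)b\rfloor}$ for $l>a$. Let $m$ be the first index with $\lambda_m\ge u$, and reset $\lambda_m=u$. Since $u\ge2$, we have $m>a$.

> **Algorithm 2: Relay for one epoch and one scale $j<s$**
>
> All tokens enter stage $m$ in period $0$, holding the estimate $[x^0]_\eta$.
>
> For $r=0,\dots,u-1$, and for each $l=m-1,\dots,0$ such that $\lambda_l$ divides $r$:
> 1. *Call* every token independently with probability $\lambda_l/u$.
> 2. A called token moves to stage $l$ if it is in stage $l+1$ and entered that stage in period $\lambda_{l+1}\lfloor r/\lambda_{l+1}\rfloor$.
> 3. A token that moves receives one message. If $l>a$, the message refines its estimate towards $x^r$. The messages of stages $a,\dots,0$, which all arrive in one period, together name the two current anchors.
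> 4. When a token reaches stage $0$, its host queries each anchor $\lfloor E/2\rfloor$ times and uploads the difference of the averages. The token is then retired.

The job of period $r$ averages the uploads of that period. In §A.1 we implement the calls with uniform cohorts.

**Case Study.** Take $N=2^{24}$ and exact gradients, and ignore polylogarithmic factors. Sticky sampling takes $\sqrt N=4096$ steps per $N$ participations at every $b\ge1$. Under uniform sampling, (1) gives about $86$ steps at $b=1$, about $446$ at $b=2$, and $4096$ at $b=4$.

## 4 Convergence Analysis

We state our assumptions in §4.1 and the results in §4.2. The upper bounds are proved in §C and the lower bounds in §D.

### 4.1 Assumptions

An instance is admissible if it satisfies the two assumptions under which GlueFL was analyzed.

**Assumption 1 (Local variance).** A query of client $i$ at $w$ returns, with fresh randomness, an unbiased estimate of $\nabla F_i(w)$ with variance at most $\sigma^2$.

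**Assumption 2 (Regularity).** Each $F_i$ is $G$-Lipschitz and $L$-smooth, and $F(0)-\inf F\le\Delta$.

We allow $\sigma=0$ and $G=\infty$. We work in the regime

$$G^2\ge L\Delta,\qquad\Lambda^{c_0}\big(\varphi+\sqrt M\big)\le T\le d/\Lambda^{c_0},\tag{2}$$

where $c_0$ is a sufficiently large universal constant. The lower limit on $T$ makes training last for many epochs. The upper limit is the usual high-dimensional condition of non-convex lower bounds. Condition (2) implies $\Lambda\ge c_0$, so $\Lambda$ exceeds any fixed constant that we need.

### 4.2 Convergence Results

**Theorem 1 (Best sampling rule).** Under (2),

$$R_{\rm any}=\tilde\Theta\left(T\Big(\kappa+\frac{\kappa\sqrt M+\nu}{K}\Big)\right).$$

Moreover, every successful protocol with at most $2^{5\Lambda}$ rounds sends $\tilde\Omega(dT\sqrt M)$ downstream bits in the worst case, for all $B$ and $K$.

The volume bound is attained when $B\le d$, $K\le\sqrt M$ and $\nu\le\kappa\sqrt M$, because then $R_{\rm any}KB=\tilde O(dT\sqrt M)$.

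**Theorem 2 (The price of staleness).** Under (2),

$$R_{\rm unif}=\tilde\Theta\left(R_{\rm any}+\frac{T\kappa N}{K\varphi}\right).$$

**Theorem 3 (GlueFL's sampler).** Assume (2), and let the cohorts come from GlueFL's sampler with $K\le S\le N/2$.

(a) If $S=K\ge4h$ and $K-C=\lfloor K/(4h)\rfloor$, then $\tilde O(R_{\rm any})$ rounds suffice.

(b) If $\alpha\ge\Lambda^4/\kappa$, then every successful protocol needs $\tilde\Omega(T\kappa N/K)$ rounds.

Theorem 3 gives a design rule: a client should stay in the group for about as many participations as it needs to download one whole model.

**Comparison with uniform sampling.** Let $\sigma=0$, $G=\infty$ and $K\le\sqrt N$, and let $d$ and $E$ be polynomial in $N$. Then

$$R_{\rm unif}/R_{\rm any}=\tilde\Theta\big(1+\sqrt N/\varphi_b(N)\big).$$

This ratio is $N^{1/2-o(1)}$ whenever $b=o(\log N)$. By (1), $\varphi_b(N)\ge\sqrt N$ if and only if

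$$\frac{b}{\log N}\ \ge\ \max_{m\ge2}\frac{m-2}{m(m-1)}=\frac16 .$$

So uniform sampling is optimal up to polylogarithmic factors at $b=\frac16\log N$. It is polynomially suboptimal if $\frac16$ is replaced by any smaller constant.

## 5 Related Work

**Stale clients.** Sattler et al. (2019) and Philippenko and Dieuleveut (2020) let a returning client download the updates that it missed. GlueFL changes the sampler. DoCoFL (Dorfman et al., 2023) and FedFetch (Yan et al., 2025) let clients begin downloading before they train. In our model such early downloads are participations, so these methods also use correlated sampling. Theorem 2 shows that some departure from uniform sampling is necessary at small $b$.

**Lower bounds with compression.** Huang et al. (2022) give lower bounds for worst-case compressors. The closest results are the downstream bounds of Gruntkowska et al. (2024) and Tyurin (2026), which correspond to the term $T\kappa$ in Theorem 1. They concern zero-respecting algorithms that use random sparsification, with all workers connected throughout. Tyurin's bound also covers identical clients, which ours does not. Our bounds hold for every code, and they capture the cost of sampling. Begunov and Tyurin (2026) obtain faster rates under additional structure. The bit lower bounds of Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) allow arbitrary codes, but they concern convex problems and grow only logarithmically with the accuracy.

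**Techniques.** Our hard instance builds on the hidden chains of Carmon et al. (2020) and Arjevani et al. (2023), and on the alternation between two groups of machines in Arjevani and Shamir (2015). The factor $\sqrt N$ is the finite-sum gradient complexity (Fang et al., 2018). Peng et al. (2026) obtain it under individual smoothness by spreading a weak signal over all components, and our persistent shares are a Gaussian form of that idea. Tracking a moving state over a limited channel is the subject of data-rate theorems in control (Tatikonda and Mitter, 2004; Sahai and Mitter, 2006). The new ingredients here are an objective that forces clients to track a moving point at all time scales, and the relay that meets the resulting bound.

## 6 Conclusions

The conflict between uniform sampling and downstream compression holds for every protocol, and (1) measures its size. Sticky sampling with the right turnover removes the conflict, and no sampling rule does better by more than polylogarithmic factors.

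These are worst-case statements in the regime (2), and we have not optimized the powers of $\Lambda$. The session protocol uses only scalar rounding, while the relay uses sphere coverings that we do not claim are efficiently computable. The exact rate of GlueFL's sampler when $\alpha$ and $b$ are both constant remains open, as does the convex case.

## A Analysis of the Sampling Schemes

In this section we show that each sampler supplies the clients that a job needs. In §A and §C, "with high probability" (w.h.p.) means with failure probability at most $2^{-c\Lambda}$ for a large constant $c$. A run involves only $2^{O(\Lambda)}$ such events, so they all hold with probability at least $0.99$. Each operation gets a fixed time slot, equal to its w.h.p. duration. The round number and a client's own history then tell it what a message means.

### A.1 Uniform Sampling

**Lemma 1.** Under uniform sampling, each of the following holds w.h.p.

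(a) Every client is sampled at least $k$ times within $O((k+\Lambda)N/K)$ rounds.

(b) For $n\le N$, at least $n$ distinct clients appear within $O(\Lambda(1+n/K))$ rounds.

*Proof.* Part (a) follows from a Chernoff bound and a union bound, and it implies (b) for $n>N/2$. For $n\le N/2$, list each cohort in random order. Until $n$ clients have appeared, each entry is new with conditional probability at least $1/2$. So $O(n+\Lambda)$ entries suffice w.h.p. ∎

**Proposition 1.** Suppose that $2\le s\le\min\{\varphi,N/\sqrt M\}/\Lambda^3$. Then Algorithm 2 has the following properties.

(a) Messages of $B$ bits suffice for a token in stage $0$ to know both anchors.

(b) In each period, w.h.p., $\Omega(\Lambda^3(\nu+\min\{j^2,M\}))$ tokens reach stage $0$.

(c) Under uniform sampling it can be implemented in $\tilde O(s+N/K)$ rounds. The implementation agrees w.h.p. with the ideal experiment in which calls and hosts are independent.

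*Proof.* Since $\varphi\ge2\Lambda^3$, we have $\nu<N$. We also have $b>1/\Lambda$, since otherwise the term of (1) with index $\Lambda$ would give $\varphi<3$. Hence the number of stages satisfies $m\le a+1+(\log u)/b=O(\Lambda^2)$.

(a) Let $\beta=2^{-b}(1+\Lambda^{-3})<1$. By Lemma 2 (§B) and (2), a unit ball can be covered by $2^B$ balls of radius $\beta$. One message therefore multiplies a known error radius by $\beta$.

Let $e_l$ be the error radius of a token on entering stage $l>a$, measured against the current $x^r$. The model moves by at most $\lambda_{l+1}j\eta$ while the token waits in stage $l+1$. So we may take

$$e_m=\eta,\qquad e_l=\beta\,(e_{l+1}+\lambda_{l+1}j\eta).$$

Put $f_l=e_l/(2^{(l-a)b}j\eta)$. Since $\lambda_{l+1}\le2^{(l+1-a)b}$, we get $f_m\le1$ and $f_l\le(1+\Lambda^{-3})(f_{l+1}+1)$. Thus $f_l\le2(m+1)$. When the token moves to stage $a$, its error is at most

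$$e_{a+1}+\lambda_{a+1}j\eta\le(2m+3)2^bj\eta\le2^bj\rho/\Lambda.$$

The anchor of scale $j$ is within $(1+2^b/\Lambda)j\rho$ of the token's estimate. By Lemma 3 it has at most $(6+3\cdot2^b/\Lambda)^d$ possible values. The anchor of scale $2j$ is within $6j\rho$ of the first anchor, and then has at most $12^d$ possible values. The pair takes at most $d\max\{8,b\}\le(a+1)B$ bits.

(b) To finish in period $r$, a token must enter each stage $l$ in period $\lambda_l\lfloor r/\lambda_l\rfloor$. Suppose that it entered stage $l+1$ at the right time, and put $p=\lambda_l/u\le1/2$. It must miss fewer than $\lambda_{l+1}/\lambda_l\le1/p$ calls and then be called. This has probability at least $p(1-p)^{1/p}\ge p/4$.

Since $\lambda_l\ge2^{lb-9}$ for $l<m$, the probability $P$ of finishing in period $r$ satisfies

$$P\ge\prod_{l<m}\frac{\lambda_l}{4u}\ge\Big(\frac{j\,2^{b(m-1)/2}}{2^{11}s}\Big)^m.$$

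By (1), $s\le(N/\nu)^{1/m}2^{b(m-1)/2}/\Lambda^3$. Hence $NP\ge\nu(j\Lambda^3/2^{11})^m$.

If $m\ge2$, this is $\Omega(\Lambda^3\nu j^2)$. If $m=1$, it is $\Omega(\Lambda^3\nu)$, and the bound $s\le N/(\sqrt M\Lambda^3)$ also gives $NP=\Omega(\Lambda^3j\sqrt M)$. As $j\sqrt M\ge\min\{j^2,M\}$, the mean has the claimed size in both cases. Tokens move independently, so a Chernoff bound completes the proof.

(c) W.h.p. no client hosts more than $\Lambda$ tokens. To make a call with probability $p$, do the following for $k=1,\dots,\Lambda$. Draw $n\sim\mathrm{Bin}(N,p)$ and take the first $n$ distinct clients in the next cohorts, each cohort being listed in random order. Call the $k$-th token of each such client, if it has one, when that client appears.

The selected clients form a uniform $n$-subset, so each client is selected independently with probability $p$. Given the hosts, the calls therefore have the ideal law.

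By Lemma 1 a call takes $\tilde O(1+pN/K)$ rounds. Stage $l$ makes $u/\lambda_l$ calls with $p=\lambda_l/u$, at a total cost of $\tilde O(u+N/K)$. There are $O(\Lambda^2)$ stages. ∎

### A.2 Sticky Sampling

**Proposition 2.** With the parameters of Theorem 3(a), GlueFL's sampler provides a session in $O(h\Lambda)$ rounds, up to a coupling that succeeds w.h.p.

*Proof.* When $S=K$, each round replaces $K-C$ random members of the cohort by random outsiders. Consider two cohorts that differ only in that one contains $i$ and the other contains $i'$. Run the second chain as the image of the first under the transposition of $i$ and $i'$.

The cohorts still differ by at most one swap after a round. They coincide if, in the first chain, $i$ leaves and $i'$ does not enter. This has probability at least $\alpha/2$. By path coupling (Bubley and Dyer, 1997), the cohort after $r$ rounds is within $K(1-\alpha/2)^r$ of uniform in total variation, from any start. As $\alpha\ge1/(8h)$, we may treat it as fresh and uniform after $O(h\Lambda)$ idle rounds.

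During the next $2h$ rounds at most $K/2$ of its members leave. The server sends the same stream to all members and keeps the replies of $\lceil K/2\rceil$ randomly chosen survivors. By symmetry these form a uniform subset. ∎

## B Auxiliary Lemmas

The first two lemmas count codewords. The third reduces convergence to the completion of jobs.

**Lemma 2 (Rogers, 1963).** There is a universal constant $c$ such that, for $d\ge9$ and $0<\beta<1$, the unit ball of $\mathbb R^d$ can be covered by at most $c\,d^{5/2}\beta^{-d}$ balls of radius $\beta$.

**Lemma 3.** A ball of radius $r'$ contains at most $(3+3r'/r)^d$ points of $(2r/\sqrt d)\mathbb Z^d$.

*Proof.* The cubic cells of these points are disjoint, have volume $(2r/\sqrt d)^d$, and lie in a ball of radius $r+r'$. That ball has volume at most $(2\pi\mathrm e/d)^{d/2}(r+r')^d$. ∎

**Lemma 4.** If all jobs meet their error bound, the output of Algorithm 1 is $\varepsilon$-stationary with probability at least $0.9$.

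*Proof.* There are at most $\Lambda$ scales, and $\|z_1^t-w^t\|\le\rho$. So $\mathbb E\|g^t-\nabla F(w^t)\|\le\varepsilon/100+L\rho=\varepsilon/50$. Smoothness gives the usual inequality for normalized steps (see Cutkosky and Mehta, 2020):

$$F(w^{t+1})\le F(w^t)-\eta\|\nabla F(w^t)\|+2\eta\|g^t-\nabla F(w^t)\|+L\eta^2/2.$$

Summing over $t$ gives $\mathbb E\|\nabla F(\hat w)\|\le\Delta/(\eta T_1)+\varepsilon/25+L\eta/2\le\varepsilon/10$. Markov's inequality finishes the proof. ∎

## C Proof of the Upper Bounds

By Lemma 4 it remains to count the rounds spent on jobs. We have $\|z_j^t-w^t\|\le2j\rho$, and hence $\|z_j^t-z_{2j}^t\|\le6j\rho$. Also, $s\le N/\sqrt M$ implies $\min\{j^2,G^2/\varepsilon^2\}\le\min\{j^2,M\}$.

Suppose that $n$ uniformly random clients, drawn with or without replacement, each make $E'$ queries per anchor. For $j<s$ their average has mean squared error

$$O\big((\varepsilon^2\min\{j^2,M\}+\sigma^2/E')/n\big).\tag{3}$$

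For $j=s$ the error is at most $(G^2+\sigma^2/E')/n$. If instead all $N$ clients are averaged with equal weights, it is at most $\sigma^2/(E'N)$.

### C.1 Theorems 1 and 3(a)

Let $s$ be the largest power of two that is at most $\sqrt M$. A session has $E'\ge hE/3$. By (3), a job with $j<s$ needs $O(\Lambda^2(j^2+\nu/h))$ clients. The same holds for $j=s$ when $M<N$.

For $j=s$ and $M=N$, run sessions until every client has been in $\lceil c\Lambda^2\nu/(hN)\rceil$ of them, for a large constant $c$. By Lemma 1(a), applied to sessions, this takes $\tilde O((N+\nu/h)/K)$ sessions.

In all cases a job of scale $j$ takes $\tilde O(\kappa+(\kappa j^2+\nu)/K)$ rounds. There are $\lceil T_1/j\rceil\le2T_1/j$ such jobs. Summing over scales gives the upper bound of Theorem 1. Proposition 2 then gives Theorem 3(a). ∎

### C.2 Theorem 2

Let $s$ be the largest power of two that is at most $\max\{1,\min\{\varphi,N/\sqrt M\}/\Lambda^3\}$. At the start $t$ of each epoch, send $[w^t]_\eta$ and $z_s^t$ to every client, and run job $(s,t)$ with all clients. Each client needs $\tilde O(\kappa+\nu/N)$ participations. By Lemma 1(a) this takes $\tilde O((\kappa N+\nu)/K)$ rounds.

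If $s\ge2$, run the other jobs by interleaving the relays of all scales $j<s$. Work in the ideal experiment, and condition on calls for which Proposition 1(b) always holds. Each job then has a fixed set of tokens, disjoint from those of all other jobs. Its anchors depend only on earlier oracle noise and on the hosts of tokens used by earlier jobs. So its own hosts are independent and uniform given its anchors. By (3) with $E'\ge E/3$, it meets its error bound.

An epoch takes $\tilde O(s+(\kappa N+\nu)/K)$ rounds. Since $s\le\varphi\le T$, there are $\tilde O(T/s)$ epochs. The total is

$$\tilde O\Big(T\Big(1+\frac\nu K+\frac{\kappa\sqrt M}K+\frac{\kappa N}{K\varphi}\Big)\Big).\qquad∎$$

## D Proof of the Lower Bounds

The hard instance hides a sequence of short *keys* and a random path. Half of the clients are *guides*: given key $n-1$, they can find point $n$ of the path. The others hold *locks*: given that key and that point, they obtain a noisy copy of key $n$.

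The proof has four steps:

1. A stationary point contains the last key (§D.3).
2. A key is found only after its lock has been opened many times (§D.4).
3. To open a lock, a client must have downloaded about $d\log s$ bits during the last $s$ steps of the path, for every $s$ (§D.5).
4. We count how often a sampling rule can meet these requirements (§D.2).

We first give the construction and step 4, and then prove steps 1–3.

Fix a successful protocol with $R$ rounds. All claimed round bounds are below $2^{5\Lambda}$, so we may assume $R\le2^{5\Lambda}$. Treat all of the protocol's randomness as public, and treat its output as a final query in round $R+1$. Order the queries by round, then by client, then by local time. There are at most $Q=2^{7\Lambda}$ of them.

### D.1 The Hard Instance

The construction has a length $H\le T$ and an integer noise level $\mu\ge0$. Let $D=\Lambda^2$ and $d_0=d-1-HD$. Write $w=(x,y_1,\dots,y_H)$, with $x\in\mathbb R^{1+d_0}$ and $y_n\in\mathbb R^D$.

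**Path.** For $0\le l<\Lambda$ and $k\ge0$, let $u_{l,k}$ be independent and uniform in the unit ball of $\mathbb R^{d_0}$. Put

$$X_n=\frac1\Lambda\sum_{t=0}^{n-1}\sum_{l=0}^{\Lambda-1}u_{l,\lfloor t/2^l\rfloor}.$$

Let $X_n'$ be a nearest point to $X_n$ in a fixed maximal $1$-separated subset of $\mathbb R^{d_0}$, and set $p_n=(n,X_n')$. Then $\|p_1\|\le4$ and $\|p_{n+1}-p_n\|\le4$.

**Keys.** The keys $v_1,\dots,v_H$ are independent $\mathcal N(0,I/D)$ vectors. A *share* of key $n$ is $v_n$ plus independent $\mathcal N(0,\mu I/D)$ noise.

**Objectives.** Fix the following smooth functions on $[0,\infty)$:

- $\gamma$ is nonincreasing, equals $1$ on $[0,\frac1{32}]$, and vanishes on $[\frac1{16},\infty)$.
- $\omega$ is nondecreasing, is constant near $0$, has $\omega'\ge1$ on $[\frac1{32},\frac1{16}]$, and vanishes on $[\frac18,\infty)$.
- $\chi$ is nonincreasing, equals $1$ on $[0,4]$, and vanishes on $[5,\infty)$.
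- $\zeta$ is nondecreasing, vanishes on $[0,3]$, and has $\zeta'=1$ on $[4,\infty)$.

Define $g_n=\gamma(\|y_n-v_n\|)$, with $g_0=1$ and $g_{H+1}=0$. Define also

$$\ell_n=\gamma(\|x-p_n\|),\qquad\psi(x)=\sqrt{1+\|x\|^2},\qquad\Gamma(y;\xi)=\chi(\|y\|)\big(\tfrac12\|y\|^2-\langle\xi,y\rangle-30\big).$$

For universal constants $W_2\gg W_1\gg1$, let

$$U=\sum_{n=1}^H\Big[\zeta(\|y_n\|)+W_2\,\omega(\|y_n-v_n\|)+g_{n+1}\Gamma(y_n;v_n)\Big],$$

$$V=\psi(x-p_1)+\sum_{n=1}^{H-1}g_n\big[\psi(x-p_{n+1})-\psi(x-p_n)\big],$$

$$Z_\xi=\sum_{n=1}^Hg_{n-1}\,\ell_n\,\Gamma(y_n;\xi_n).$$

There are $N_1=\lfloor N/2\rfloor$ guides, each with objective $U+(N/N_1)W_1V$. There are $N_2=\lceil N/2\rceil$ lock clients, and lock client $i$ has objective $U+(N/N_2)Z_{\xi^i}$. We use two modes.

- *Persistent mode.* Here $\mu\le2^{-15}N$. Each $\xi_n^i$ is a share drawn once, and gradients are exact. Put $\vartheta=\sqrt{1+\mu}$.
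- *Fresh mode.* The objective has $\xi_n^i=v_n$, but each query is answered with newly drawn shares in their place. The answer is unbiased because $Z_\xi$ is affine in $\xi$. Put $\vartheta=1$.

In both modes $F=U+W_1V+Z_{\bar\xi}$, where $\bar\xi$ is the average of the $\xi^i$. By Gaussian concentration, with probability at least $0.99$, for all $i$ and $n$,

$$\|v_n\|\le2,\qquad\|\xi_n^i\|\le4\vartheta,\qquad\|\bar\xi_n-v_n\|\le\tfrac1{64}.\tag{4}$$

A query *finds key $n$* if $\|y_n-v_n\|<1/8$. A query of a lock client *opens lock $n$* if $g_{n-1}\ell_n>0$. An *exposure* of lock $n$ is an opening that uses a new share. In fresh mode this is every opening. In persistent mode it is the first opening by each client.

Let $\tau_0=0$, and let $\tau_n$ be the first round in which a key of index at least $n$ is found. The *weight* of a message is its length plus $8\Lambda$.

**Lemma 5 (Geometry).** Assume (4). Every client objective is $O(\vartheta)$-smooth and $O(\sqrt H+\vartheta)$-Lipschitz, and $F(0)-\inf F=O(H)$. In fresh mode the variance is $O(\mu)$. Every $w$ with $\|\nabla F(w)\|<1/32$ finds key $H$.

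**Lemma 6 (Keys).** With probability at least $0.99$, keys are first found in the order $1,2,\dots$, and the first query that finds key $n$ is preceded by at least $\mu+1$ exposures of lock $n$.

**Lemma 7 (Catching up).** With probability at least $0.99$, the following holds for all $1\le s\le n\le H$. If a client opens lock $n$ in round $t$, then the messages that it received in rounds $(\tau_{n-s},t]$ have total weight at least $d\log(s/(32\Lambda))$.

**Scaling.** Replace each objective $f$ by $64\varepsilon\rho'f(\cdot/\rho')$, where $\rho'=c_1\varepsilon\vartheta/L$ and $c_1$ is a large constant. For a small constant $c>0$ take $H=\lfloor cT/\vartheta\rfloor$. Take $\mu=\lfloor cM\rfloor$ in persistent mode, and $\mu=\lfloor c\sigma^2/\varepsilon^2\rfloor$ in fresh mode.

By Lemma 5 the scaled objectives are $L$-smooth. The gap is $O(\varepsilon^2\vartheta H/L)\le\Delta$, and the variance is at most $\sigma^2$. The Lipschitz constant is $O(\varepsilon(\sqrt H+\vartheta))\le G$, because $T$ and $M$ are at most $G^2/\varepsilon^2$. So the instance is admissible under (4), and an $\varepsilon$-stationary output finds key $H$. We continue to use the unscaled coordinates.

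### D.2 Counting Participations

With probability above $1/2$, the output is $\varepsilon$-stationary, (4) holds, and the conclusions of Lemmas 6 and 7 hold. We work on this event. In particular $\tau_H\le R+1$.

Let $s_0=64\Lambda$ and $n\ge s_0$. A *witness for $n$* is a participation $(i,t)$ that contains one of the first $\mu+1$ exposures of lock $n$. In persistent mode there are $\mu+1$ witnesses, with distinct clients. In fresh mode there are at least $\nu'=\lceil(\mu+1)/E\rceil=\Omega(\nu)$ witnesses.

By Lemma 7, the client of a witness received weight at least $d$ in rounds $(\tau_{n-s_0},t]$. Hence $\tau_{n-s_0}<t\le\tau_n$. The weight of a message is at most $9\Lambda$ times its length. So during $(\tau_{n-s_0},\tau_n]$ that client

$$\text{received at least }\frac d{9\Lambda}\text{ bits and participated at least }\frac\kappa{18\Lambda}\text{ times.}\tag{5}$$

**Theorem 1.** The intervals $(\tau_{n-s_0},\tau_n]$ for $n=s_0,2s_0,\dots$ are disjoint. By (2) there are $\tilde\Omega(H)$ of them.

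In fresh mode $H=\Theta(T)$. Then (5) gives $R=\tilde\Omega(T\kappa)$, and counting witnesses gives $RK=\tilde\Omega(T\nu)$.

In persistent mode $H(\mu+1)=\Theta(T\sqrt M)$. Then (5) gives $RK=\tilde\Omega(T\kappa\sqrt M)$ and a volume of $\tilde\Omega(dT\sqrt M)$ bits. ∎

For the remaining bounds we use fresh mode. Put $\theta=4(R+1)/H$. Call $n\in\{1,\dots,H\}$ *regular* if

$$\tau_n-\tau_{n-s}\le\theta s\qquad\text{for all }1\le s\le n.$$

The sequence $\tau_n-\theta n$ starts at $0$ and ends at or below $-3\theta H/4$. Its running minimum drops only at regular indices, and by at most $\theta$ each time. Thus at least $3H/4$ indices are regular, and at least $H/4$ of them exceed $H/2$. Let $\mathcal I$ consist of those regular indices above $H/2$ that lie in the most frequent residue class modulo $s_0$. Then $|\mathcal I|\ge H/(4s_0)$.

We also use the following *burst bound*. Suppose that an event happens to each client with conditional probability at most $p$ in each round, and let $k\ge7\Lambda$ be an integer. The probability that it happens $k$ times to some client within some interval of at most $k/(6p)$ rounds is at most $NR(\mathrm e/6)^k\le0.01$.

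**Theorem 2.** Since $R_{\rm unif}\ge R_{\rm any}$, it suffices to prove $\theta=\tilde\Omega(\kappa N/(K\varphi))$.

*Case $\kappa\ge\Lambda^3$.* Take any $n\in\mathcal I$. By (5), some client participates $\lceil\kappa/(18\Lambda)\rceil$ times within $\theta s_0$ rounds. The burst bound with $p=K/N$ gives $\theta=\tilde\Omega(\kappa N/K)$. This suffices because $\varphi\ge1$.

*Case $\kappa<\Lambda^3$.* Let $N'=\max\{1,N/\nu\}$, and let $m$ be the least minimizer in the definition of $\varphi_b(N')$. Comparison with $m-1$ gives $bm(m-1)/2\le\log N'$, which also holds for $m=1$. Consequently $m=O(\Lambda^2)$ and $2^{b(m-1)}\le\varphi$.

For $2\le k\le m$ put $s_k=\lceil s_02^{b(k-1)}\rceil$. By (2), $s_k\le H/2$. Let $(i,t)$ be a witness for some $n\in\mathcal I$. By Lemma 7, the weight that $i$ received in $(\tau_{n-s_k},t]$ is at least

$$d+(k-1)B>(k-1)(B+8\Lambda).$$

So $i$ participated at least $k$ times in that interval. Regularity gives $\tau_{n-s_k}\ge t-\theta s_k$.

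Call a participation $(i,t)$ *lucky* if there are distinct rounds $t_k\in(t-\theta s_k,t)$, for $2\le k\le m$, in which $i$ was also sampled. We have shown that every witness for an index in $\mathcal I$ is lucky. Witnesses for different indices of $\mathcal I$ lie in disjoint intervals. So there are at least $\nu'H/(4s_0)$ lucky participations.

Luck depends only on the cohorts, which are independent and uniform. The expected number of lucky participations is therefore at most $RK\prod_{k=2}^m(\theta s_kK/N)$. With probability at least $0.9$ their number is at most ten times this, and that event intersects ours. Using $R\le\theta H/4$, we obtain

$$\frac{\nu'H}{4s_0}\le\frac{10\,\theta HK}{4}\prod_{k=2}^m\frac{2\theta s_02^{b(k-1)}K}N.$$

This rearranges to

$$\frac{\nu'}{5N}\le\Big(\frac{2\theta s_0K}N\Big)^m2^{bm(m-1)/2}.$$

Taking $m$-th roots gives $\theta=\Omega(N/(\Lambda K\varphi))$. This suffices because $\kappa<\Lambda^3$. ∎

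**Theorem 3(b).** In each round, a member of the sticky group is sampled with probability $C/S$ and removed with probability $(K-C)/S$. The probability that it is sampled $k$ more times before its removal is therefore at most $(1-\alpha)^k$. There are at most $N(R+1)$ stays in the group. With probability at least $0.99$, none contains more than $11\Lambda/\alpha$ participations, counting the one at entry.

Take $n\in\mathcal I$. By (5), some client then enters the group at least $\alpha\kappa/(198\Lambda^2)-1$ times within $\theta s_0$ rounds. Since $\alpha\kappa\ge\Lambda^4$, it enters at least $k=\lceil\alpha\kappa/(400\Lambda^2)\rceil\ge7\Lambda$ times. An entry has conditional probability at most $(K-C)/(N-S)\le2\alpha K/N$ per round. The burst bound gives $\theta s_0\ge kN/(12\alpha K)$. Hence $R=\tilde\Omega(T\kappa N/K)$. ∎

### D.3 Geometry of the Instance (Lemma 5)

**Regularity.** The radial functions built from $\gamma,\omega,\chi,\zeta$ are constant near their centers. Their gradients and Hessians are bounded independently of the dimension.

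Each summand of $U$ involves at most two adjacent blocks. So $U$ is $O(1)$-smooth and $O(\sqrt H)$-Lipschitz, and $U(0)-\inf U=O(H)$.

The $\ell_n$ have disjoint supports, so locally at most one summand of $Z_\xi$ is nonzero. Its value, gradient and Hessian are $O(1+\|\xi_n\|)$. Changing $\xi_n$ by $\delta$ changes its gradient by $O(\|\delta\|)$, which gives the variance bound.

For $V$, put $\Psi_n(x)=\psi(x-p_{n+1})-\psi(x-p_n)$, so that $|\Psi_n|\le4$. Let $x_0$ be the first coordinate of $x$. We have $\|\nabla^k\psi\|=O(\psi^{1-k})$ for $k=2,3$, and the first coordinate of $p_n$ is $n$. Hence

$$\|\nabla\Psi_n\|=O\big((1+|x_0-n|)^{-1}\big),\qquad\|\nabla^2\Psi_n\|=O\big((1+|x_0-n|)^{-2}\big).$$

The $xx$ block of $\nabla^2V$ has norm at most $1+\sum_n\|\nabla^2\Psi_n\|=O(1)$. The $xy$ block has norm $O((\sum_n\|\nabla\Psi_n\|^2)^{1/2})=O(1)$. The $yy$ block is block diagonal, with blocks $\Psi_n\nabla^2g_n$ of norm $O(1)$. Also $\|\nabla V\|=O(\log H+\sqrt H)$ and $V(0)-\inf V=O(H)$. These bounds prove the regularity claims.

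**Stationary points.** Suppose that $\|\nabla F(w)\|<1/32$, and put $r_n=\|y_n-v_n\|$.

First suppose that $r_n\in[\frac1{32},\frac1{16}]$. The $\omega$ term contributes a vector of norm at least $W_2$ to $\nabla_{y_n}F$, and all other terms contribute $O(W_1)$. This is impossible for large $W_2$. So every $g_n$ is locally constant and equals $0$ or $1$.

Next consider an index $n\le H$ with $g_n=0$, so that $r_n>1/16$. Then

$$\nabla_{y_n}F=\nabla\zeta(\|y_n\|)+W_2\nabla\omega(r_n)+g_{n+1}\nabla\Gamma(y_n;v_n)+g_{n-1}\ell_n\nabla\Gamma(y_n;\bar\xi_n).$$

If $\|y_n\|\ge4$, take the component along $y_n$. The first term gives $1$ and the second gives $0$. The last two terms are nonnegative: for $4\le\|y\|\le5$ and $\|\xi\|\le3$, the bracket in $\Gamma$ is negative and radially increasing, while $\chi$ is nonincreasing. This contradicts our assumption. Hence $\|y_n\|<4$, and $\nabla\Gamma(y_n;\xi)=y_n-\xi$.

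Now take the component along $y_n-v_n$. The $\omega$ term is nonnegative. So is the $\zeta$ term, which vanishes unless $\|y_n\|\ge3>\|v_n\|$. Each gradient of $\Gamma$ has component at least $r_n-\frac1{64}>\frac1{32}$. It follows that

$$g_n=0\quad\Longrightarrow\quad g_{n+1}+g_{n-1}\ell_n<1.\tag{6}$$

Finally suppose that $g_H=0$, and let $n$ be the first index with $g_n=0$. By (6), all later $g_k$ vanish and $\ell_n<1$. The sum in $V$ telescopes to $\psi(x-p_n)$, and $\|x-p_n\|>1/32$. Therefore

$$\|\nabla_xF\|\ge W_1/33-\|\nabla_xZ_{\bar\xi}\|\ge1$$

for large $W_1$, which is a contradiction. So $g_H=1$, and $w$ finds key $H$. ∎

### D.4 Finding the Keys (Lemma 6)

Let $q_n$ be the index of the first query that finds key $n$. We claim that, except with probability $QH2^{-D}$, every $n$ with $q_n<\infty$ satisfies one of the following:

(i) $n<H$ and $q_{n+1}<q_n$;

(ii) at least $\mu+1$ exposures of lock $n$ precede query $q_n$.

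Fix $n$, and condition on all randomness except $v_n$ and its shares. Consider a modified run in which $g_n$, $\omega(\|y_n-v_n\|)$ and $g_{n+1}\Gamma(y_n;v_n)$ are replaced by zero. Halt it when the $(\mu+1)$-st exposure of lock $n$ is requested, before answering.

This run sees $v_n$ only through at most $\mu$ shares. Shares are i.i.d. given $v_n$, so we may draw $\mu$ of them in advance and hand them out in order. Given these shares, the queries are fixed, and $v_n$ is Gaussian with covariance at least $I/(2D)$. Its density is at most $(D/\pi)^{D/2}$. A ball of radius $1/8$ therefore has probability at most $(2\mathrm e/64)^{D/2}\le2^{-D}$. So the modified run finds key $n$ with probability at most $Q2^{-D}$.

If $q_n<\infty$ and both (i) and (ii) fail, the real and modified runs receive the same answers before query $q_n$. The modified run then finds key $n$ as well. This proves the claim.

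Opening lock $n+1$ requires finding key $n$. So (ii) for $n+1$ implies $q_n<q_{n+1}$. If (i) held for some $n$, it would therefore hold for $n+1$, and by induction for $H$, which is impossible. Thus (ii) holds for every key that is found, and the keys are found in order. ∎

### D.5 The Cost of Catching Up (Lemma 7)

Fix a lock client $i$ and indices $s\le n$. Put $z=d\log(s/(32\Lambda))$. We may assume $z>0$, and we have $z\le d\Lambda$.

The interval $\{n-s,\dots,n-1\}$ contains a dyadic block $\{k2^l,\dots,(k+1)2^l-1\}$ with $2^l\ge s/4$. Let $\mathcal G$ consist of all randomness except $u_{l,k}$. It includes the public randomness, the randomness of the sampler, the keys, and all shares. Fresh shares are indexed by client, round and query number.

**The target is spread out.** Given $\mathcal G$, the point $X_n$ is uniform in a ball of radius $2^l/\Lambda\ge s/(4\Lambda)$. For any fixed $x$, the event $\|x-p_n\|<1/16$ confines $X_n$ to a ball of radius $2$. Hence

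$$\Pr\big[\|x-p_n\|<\tfrac1{16}\ \big|\ \mathcal G\big]\le(8\Lambda/s)^{d_0}.\tag{7}$$

**The early messages are fixed.** The points $p_1,\dots,p_{n-s}$ do not depend on $u_{l,k}$. If $s<n$ and a query finds no key of index at least $n-s$, its answer depends on the path only through these points. So $\mathcal G$ determines $\tau_{n-s}$ and all downstream messages up to and including that round. For $s=n$ there are no such messages.

**The client can reach few points.** Record each later message to $i$ by its round ($5\Lambda$ bits), its length ($3\Lambda$ bits) and its content. There are at most $2^{z+1}$ such sequences of total weight below $z$. This count includes any information conveyed by the timing of the messages.

The client also learns from its own queries, but its answers depend on the path only through the functions $\ell_{n'}$. For each $n'\le H$, record the index of its first query with $\|x-p_{n'}\|<1/16$, if there is one. Before that query, $\ell_{n'}$ and its gradient vanish at all of the client's queries. That query determines $p_{n'}$, because the possible values of $p_{n'}$ are $1$-separated. There are at most $(Q+1)^H$ such records.

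Given $\mathcal G$, a message sequence and a record, we can reconstruct the client's queries and answers one at a time. So every query that it makes before receiving weight $z$ after round $\tau_{n-s}$ lies in a set that is determined by $\mathcal G$ and has at most $2^{z+1}(Q+1)^HQ$ elements.

By (7), and since $d-d_0=1+H\Lambda^2$, the probability that one of these queries opens lock $n$ is at most

$$2\Big(\frac s{32\Lambda}\Big)^d(Q+1)^HQ\Big(\frac{8\Lambda}s\Big)^{d_0}\le4^{-d}\,2^{O(H\Lambda^3)}\le2^{-d}.$$

The last step uses $H\le T\le d/\Lambda^{c_0}$. A union bound over the at most $NH^2$ triples $(i,n,s)$ completes the proof. ∎
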